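# The Number of Smoothing Passes Needed for Bandwidth Selection in Multivariate Kernel Regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Plug-in rules choose a vector of $d$ bandwidths after smoothing the data a fixed number of times, whereas rules with guarantees for arbitrary surfaces search a grid with of order $(\log n)^d$ points. We determine how many passes are needed, where a pass returns the inner products between the data and two smooths with piecewise polynomial product weights. The setting is the convolution estimator with a polynomial kernel, a periodic equidistant design and Gaussian errors of known variance. For each fixed $d\geq2$, the number of passes required to come within a factor $1+\delta$ of the optimal risk, uniformly over all surfaces whose optimal risk is at least $n^{-1}\log n$, is of exact order $\delta^{-1}\log\log n$. A randomized selector which uses only residual sums of squares attains this order. With a fixed number of passes every selector loses a power of $n$ in the worst case, even among surfaces with bounded derivatives up to any given order.

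*Keywords*: BANDWIDTH SELECTION; ITERATIVE PLUG-IN; KERNEL ESTIMATOR; ORACLE INEQUALITY; QUERY COMPLEXITY; UNBIASED RISK ESTIMATION

## 1. INTRODUCTION

The work involved in choosing the bandwidths of a kernel regression estimator consists mostly of repeated smoothing of the data. Herrmann *et al.* (1995), extending the method of Gasser *et al.* (1991), gave a plug-in selector for a bandwidth pair which stops after nine iterations, whatever the sample size. One of their arguments for it was that it avoids minimizing a criterion in several variables. Their theory concerns a fixed smooth surface. Loader (1999) has shown by examples that plug-in rules can smooth away features which their pilot estimates miss.

Guarantees for arbitrary surfaces are available for the unbiased risk criterion (Rice, 1984; Li, 1987) and, in density estimation, for the methods of Goldenshluger and Lepski (2011) and Lacour *et al.* (2017). These methods compare all the candidates, so their cost grows with the size of the candidate set (Varet *et al.*, 2019). Even a logarithmic grid for $d$ bandwidths has of order $(\log n)^d$ points.

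Shorter searches have been studied under additional structure. Lafferty and Wasserman (2008) obtained rates of convergence for a greedy choice of bandwidths under smoothness and sparsity conditions. Bay and Yearick (2026) chose a spline resolution from a few fits by using a scaling law for the error. Closest in spirit to our question are Blanchard *et al.* (2018), who gave upper and lower bounds for rules which run through a single ordered family of estimators and stop early.

In this paper we ask how often the data must be smoothed if the selected bandwidths are to be nearly optimal for every surface. In the periodic model of Section 2, with $d\geq2$, the answer for a tolerance $1+\delta$ is of order $\delta^{-1}\log\log n$. Thus the length of the grid search can be reduced exponentially, and the dimension affects only the constant. However, neither nine passes nor any other fixed number will do. We are not aware of an earlier bound of this order, in either direction, for the choice of several bandwidths.

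Section 2 contains the model, the definition of a pass and the results. The selector is described in Section 3. Section 4 discusses the surfaces behind the lower bound and the scope of the results. The proofs are in the appendices.

## 2. KERNEL REGRESSION AND SMOOTHING PASSES

Let $m$ be odd and $n=m^d$. We observe $Y_i=r_i+\epsilon_i$ at the points $i/m$, $i\in\mathbf Z_m^d$, of the unit cube with opposite faces identified. The errors are independent standard normal and the surface $r\in\mathbf R^n$ is arbitrary. We write $\langle u,v\rangle=n^{-1}\sum u_iv_i$ and $\|u\|^2=\langle u,u\rangle$.

The kernel $K$ is an even probability density which is a polynomial on $[-1,1]$, is positive on $(-1,1)$ and vanishes elsewhere. The Epanechnikov kernel is an example. Put

$$w_b(l)=\int_{(l-1/2)/m}^{(l+1/2)/m}b^{-1}K(v/b)\,dv .$$

For $b\in(0,\frac12]^d$ the convolution estimator is $S_bY$, where $S_b$ is circular convolution with the weights $\prod_jw_{b_j}(l_j)$. Its risk is

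$$R(b)=E\|S_bY-r\|^2=B(b)+V(b),\qquad B(b)=\|S_br-r\|^2,\quad V(b)=n^{-1}\operatorname{tr}S_b^2 .$$

The benchmark $R^*$ is the minimum of $R$ over $[1/m,\frac12]^d$.

Let $\mathcal R_n$ be the set of surfaces with $R^*\geq n^{-1}\log n$. This excludes only nearly parametric cases: by (A.1) and (A.2) below, a fixed continuous non-constant periodic function has $R^*\geq cn^{-4/5}$ for large $n$. Let $\mathcal R_n^s$ consist of those members of $\mathcal R_n$ which are the values of a periodic function whose partial derivatives of orders $0,\ldots,s$ are bounded by 1.

Fix integers $q>\deg K$ and $J\geq2q+2$. A *filter* is a circular convolution with real product weights $\prod_jw_j(l_j)$, such that the $q$th circular differences of each $w_j$ vanish at all but at most $J$ places. The identity is a filter. So is any convolution estimator built from polynomial kernels of degree less than $q$, with any bandwidths, including estimators of derivatives.

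In one *pass* we choose two filters $S$ and $S'$ and are told the exact values of all inner products between $Y$, $SY$ and $S'Y$. A *selector* makes passes one after another and then returns some $\hat b\in(0,\frac12]^d$. Each choice may depend on all earlier answers and on auxiliary randomization. Computation between passes is unrestricted, but there is no other access to the data. This is a black box model in the sense of Nemirovsky and Yudin (1983).

One evaluation of $\mathrm{RSS}(b)=\|Y-S_bY\|^2$ takes one pass. With $q=5$, one iteration of the rule of Herrmann *et al.* (1995) also takes one pass, if the weight function is constant and integrals are replaced by averages over the design. Their variance estimator takes one more. The periodic version of that rule is therefore a selector with ten passes.

For a class $\mathcal F$ of surfaces let

$$\Pi_n(\hat b,\Gamma,\mathcal F)=\sup_{r\in\mathcal F}\Pr\{R(\hat b)>\Gamma R^*\}.$$

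We call $\hat b$ *uniformly optimal* on $\mathcal F$ if this tends to 0 for every $\Gamma>1$.

**Theorem 1.** Let $d\geq2$. There are constants $c,C>0$, depending only on $d$, $K$, $q$ and $J$, such that the following hold for each fixed $\delta\in(0,1]$ and $s\geq0$.

(a) There is a randomized selector which, for large $n$, evaluates RSS at most $C\delta^{-1}\log\log n$ times, makes no other pass and satisfies $\Pi_n(\hat b,1+\delta,\mathcal R_n)\to0$.

(b) For large $n$, every selector with at most $c\delta^{-1}\log\log n$ passes has $\Pi_n(\hat b,1+\delta,\mathcal R_n^s)\geq\frac12$.

Letting $\delta$ decrease sufficiently slowly in (a), and applying (b) along subsequences, gives an exact threshold.

**Corollary.** For $d\geq2$, a selector with at most $p_n$ passes which is uniformly optimal on $\mathcal R_n$ exists if and only if $p_n/\log\log n\to\infty$. The same is true for each $\mathcal R_n^s$.

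The next result describes what can be done with a fixed budget.

**Theorem 2.** Let $d\geq2$ and $s\geq0$. There are constants $c,C>0$, depending only on $d$, $K$, $q$, $J$ and $s$, such that the following hold for each fixed integer $p\geq1$.

(a) If $p\geq C$, there is a non-randomized selector with at most $p$ passes such that $\Pi_n(\hat b,n^{\exp(-cp)},\mathcal R_n)\to0$.

(b) For large $n$, every selector with at most $p$ passes has $\Pi_n(\hat b,n^{\exp(-Cp)},\mathcal R_n^s)\geq\frac12$.

In particular, the periodic iterative plug-in rule loses a power of $n$ on some surfaces with bounded fourth derivatives. No choice of inflation factors, starting values or fixed number of iterations can prevent this.

The factor $\delta^{-1}$ in theorem 1 appears only when there are at least two bandwidths.

**Theorem 3.** For $d=1$ there is a randomized selector with $O(\log\log n)$ passes which is uniformly optimal on $\mathcal R_n$.

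## 3. BANDWIDTH SELECTION BY BISECTION

We use the coordinates $x_j=-\log(2b_j)\geq0$, so that a large $x_j$ means little smoothing, and regard $B$, $V$ and $R$ as functions of $x$. Let $x^*$ attain $R^*$ and put $|x|=\sum x_j$. Inequalities between vectors, and the addition of a scalar to a vector, are understood coordinatewise. The vector $a$ with its $j$th coordinate replaced by $t$ is written $a[j,t]$.

To *visit* $x$ is to evaluate RSS there. This gives

$$\hat B(x)=\mathrm{RSS}(x)-n^{-1}\operatorname{tr}(I-S_x)^2,\qquad U(x)=\hat B(x)+V(x),$$

where $U$ is the unbiased risk criterion. We also write $W(x)=e^{|x|}/n$.

The algorithm has positive integer parameters $T$, $T_0$ and $M$. It uses the grids $\mathcal L=t_0+T\mathbf N$ and $\mathcal G=(M^{-1}\mathbf N)^d$, where $\mathbf N=\{0,1,\ldots\}$. For theorem 1 we take

$$T=\lceil(\log\log n)^{1/(2d)}\rceil,\qquad T_0=1,\qquad M=\lceil C/\delta\rceil,$$

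and draw $t_0$ uniformly from $\{0,\ldots,T-1\}$.

For $\ell>0$ define a set $\mathcal A(\ell)$ of *corners* as follows. Take the $(32d+1)^d$ points of $\{0,\ell/(16d),\ldots,2\ell\}^d$ and replace each coordinate $t$ by the point of $\mathcal L$ in $[t+T,t+2T)$. Whenever $|x|\leq2\ell$, some $a\in\mathcal A(\ell)$ satisfies

$$a\geq x+T,\qquad |a|\leq|x|+\ell/16+2dT.\tag{3.1}$$

The selector has four steps.

(a) Visit all points of $\mathcal A(2^iT)$ for $i\geq0$ with $2^iT\leq\log n$. Let $a^0$ minimize $\hat B(a)+n^{-1}e^{7|a|/8}$ among them. Visit the points of $\mathcal A=\mathcal A(|a^0|)$.

(b) For each $a\in\mathcal A$ put $F_j(t)=\hat B(a[j,t])-\hat B(a)$, and start with $l_j=-T_0$ and $v_j=a_j$. Call $j$ *open* if $v_j-l_j>T_0$. Repeat the following while some $j$ is open, and at the end visit $v$.

- Let $y_j$ be a multiple of $T_0$ nearest to $(l_j+v_j)/2$ if $j$ is open, and let $y_j=v_j$ otherwise. Visit $y$ and all $a[j,y_j]$.
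- If the smallest $F_j(y_j)$ over open $j$ is at most $W(y)$, set $v_j=y_j$ for an open $j$ attaining it. Otherwise set $l_j=y_j$ for an open $j$ with the largest $F_j(y_j)$.

(c) Let $U_0$ be the least value of $U$ found in (a) and (b). Do the following for each $a\in\mathcal A$ with $\tau=U_0-\hat B(a)>0$.

- For each $j$ and $i=1,\ldots,M$, find by bisection a point $t_{ij}\in\mathcal L\cap[0,a_j]$ with $F_j(t_{ij})\leq i\tau/M$, such that either $t_{ij}=t_0$ or $F_j(t_{ij}-T)>i\tau/M$. This does not require $F_j$ to be monotone.
- Visit every $x\in\mathcal G$ such that each $x_j$ is within $4T$ of one of $t_{1j},\ldots,t_{Mj}$.

(d) Return the visited point with the least value of $U$.

All corners have coordinates at most $C\log n$. Steps (a) and (b) therefore take at most $C\log(2T_0^{-1}\log n)$ passes. Step (c) takes at most $CM\log\log n+C(M^2T)^d$ passes, and the second term is $o(\log\log n)$.

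The method rests on the fact that differences of $\hat B$ remain accurate, on the scale of $R^*$, at bandwidths whose variance exceeds $R^*$ by a power of $nR^*$. It is therefore enough to guess a corner $a\geq x^*$ very roughly, and step (a) reduces the guesses to a bounded number.

From such a corner the squared bias is, up to constants, the largest of $d$ monotone functions of one variable. Step (b) balances these against the variance and finds the order of $R^*$. It is a variant of simultaneous bisection in sorted lists (Frederickson and Johnson, 1982).

Step (c) locates $M$ quantiles of the bias in each direction and searches near their combinations. The random shift $t_0$, a device familiar from approximation algorithms (Hochbaum and Maass, 1985), prevents the side lobes of the kernel from disturbing this search.

## 4. DIFFICULT SURFACES AND IMPLEMENTATION

The lower bounds use sums of two tunnel functions, $r=r_1(t_1)+r_2(t_2)$. Each summand has $M$ spectral bumps of equal energy, and the bumps are arranged in pairs with one on each axis. For all pairs but one, the bandwidths needed to retain both bumps give far too much variance. For the exceptional pair the variance is negligible. The best bandwidths thus lose $M-1$ bumps, and bandwidths far from them do no better than losing $M$.

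A pass could in principle locate a bump by extrapolation, as plug-in rules attempt to do. We prevent this by adding a background of small energy, chosen so that each pass reveals only whether a bump lies above or below a bounded number of frequencies. About $\log\log n$ passes are then needed for each pair that is examined. The surfaces have small amplitude and depend on $n$, so there is no conflict with the optimality of plug-in rules at a fixed smooth surface.

With running sums (Seifert *et al.*, 1994) one evaluation of RSS takes $O(n)$ arithmetic operations. For fixed $\delta$ the selector of Section 3 thus takes $O(n\log\log n)$ operations. Its constants are large and we make no claim about its performance at practical sample sizes.

The lower bounds count passes. They do not restrict methods which inspect, for example, the individual periodogram ordinates. We have not treated boundaries or irregular designs, and we have not shown that the order in theorem 3 is necessary.

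## APPENDIX A

We collect the properties of the risk and of its estimate. In appendices A and B, constants do not depend on $r$, $n$ or $M$, and $o(\cdot)$ terms are uniform over $\mathcal R_n$ for fixed $M$.

**Lemma 1.** Let $0<b\leq\frac12$, $|k|<m/2$, $z=b|k|$ and $\kappa=\kappa(b,k)=\sum_lw_b(l)\cos(2\pi kl/m)$. Then

$$1-\kappa\leq C\min(1,z^2),\qquad|\kappa|\leq\min(1,C/z),\qquad|b\,\partial\kappa/\partial b|\leq C\min(1,z^2).$$

If $b\geq1/m$, then also $1-|\kappa|\geq c\min(1,z^2)$.

*Proof.* Put $h=mb$ and $\vartheta=2\pi|k|/m$, and let $[\cdot]$ denote the nearest integer. Then $\kappa=\int K(v)\cos(\vartheta[hv])\,dv$, and $|[hv]|\leq2h$ for $|v|\leq1$. This gives the first bound. The sequence $w_b$ has total variation at most $C/h$, so summation by parts gives the second. The third follows from

$$b\,\partial\kappa/\partial b=\int\{vK(v)\}'\{1-\cos(\vartheta[hv])\}\,dv .$$

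If $h\geq1$, then $w_b(l)\geq c/h$ for $0\leq l\leq\lceil h/2\rceil$. Hence $w_b$ dominates a fixed multiple of the uniform distribution on these integers. The characteristic function of that distribution has modulus at most $1-c\min(1,h^2\vartheta^2)$ for $\vartheta\in[0,\pi]$. ∎

Let $\theta_k$, $|k_j|<m/2$, be the Fourier coefficients of $r$, and let $\kappa_x(k)=\prod_j\kappa(b_j,k_j)$. Then $B(x)=\sum_k|\theta_k|^2\{1-\kappa_x(k)\}^2$. Put $\xi_j=\log(|k_j|/2)$, so that $b_j|k_j|=e^{\xi_j-x_j}$, and define the non-increasing functions

$$D_j(t)=\sum_k|\theta_k|^2\min\{1,e^{4(\xi_j-t)}\}.$$

Lemma 1 gives

$$B(x)\leq C\max_jD_j(x_j),\qquad D_j(x_j)\leq CB(x)\quad\text{if }b_j\geq1/m.\tag{A.1}$$

If $b_j<1/m$ then $D_j(x_j)\leq D_j(x_j^*)\leq CR^*$. Hence $D_j(x_j)\leq C\{B(x)+R^*\}$ for all $x$, and $B(x)\leq CR^*$ for all $x\geq x^*$. We refer to these consequences as (A.1) too.

Since $V=\prod_j\sum_lw_{b_j}(l)^2$, we have

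$$cN(x)/n\leq V(x)\leq CN(x)/n,\qquad N(x)=\prod_j\min(m,e^{x_j}).\tag{A.2}$$

The last two bounds of lemma 1 give $|\partial B/\partial x_j|\leq CB$ on $[0,\log(m/2)]^d$. Direct differentiation gives the same for $V$. Thus $\log R$ is Lipschitz on this cube, with a constant $C$.

Write $\rho=nR^*\geq\log n$. Then $|x^*|\leq\min(\log n,\log\rho+C)$.

**Lemma 2.** Let $\zeta=\|\epsilon\|^2-1$. With probability tending to 1, simultaneously for all $x\in\mathcal G$,

$$|\hat B(x)-\zeta-B(x)|\leq o(1)\{B(x)+N(x)^{7/8}/n+R^*\}.\tag{A.3}$$

*Proof.* The difference $\Delta(x)$ on the left is the sum of $2\langle(I-S_x)^2r,\epsilon\rangle$ and the centred version of $\langle\epsilon,(S_x^2-2S_x)\epsilon\rangle$. Therefore $E\Delta^2\leq C(B/n+N/n^2)$.

All values $x_j\geq\log m$ give the same smoother. The sum of $N^{-1/2}$ over the distinct smoothers in $\mathcal G$ is therefore bounded by a constant depending on $M$. Hence $\sum\Delta^2/\{N^{1/2}(B/n+N/n^2)\}$ has bounded expectation. With probability tending to 1 it is at most $g_n^2$, where $g_n=\log\log n$, and then

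$$|\Delta|\leq B/g_n+2g_n^3N^{3/4}/n\leq(B+N^{7/8}/n)/g_n+Cg_n^{27}/n .$$

The last term is $o(R^*)$. ∎

The next lemma says that on the shifted grid the kernel acts like a sharp frequency cut-off. Let

$$H(x)=\sum_k|\theta_k|^2\,1(\xi\not\leq x).$$

**Lemma 3.** Let $T\to\infty$ and let $t_0$ be uniform. With probability tending to 1, $B(x)=H(x)+o(R^*)$ simultaneously for all $x\in\mathcal L^d$ with $\max_jD_j(x_j)\leq T^{1/4}R^*$. Moreover $H(x)\leq B(x^*)+o(R^*)$ for all $x\geq x^*+T$.

*Proof.* Put $\psi(v)=\min(e^{4v},e^{-v})$ and $Q_j(t)=\sum_k|\theta_k|^2\psi(\xi_j-t)$. By lemma 1, $|B(x)-H(x)|\leq C\sum_jQ_j(x_j)$.

Let $\bar t_j$ be the least element of $\mathbf N$ with $D_j(\bar t_j)\leq T^{1/4}R^*$. Summing geometric series gives $\sum_{t\geq\bar t_j}Q_j(t)\leq CD_j(\bar t_j)$, the sum being over integers. Each such integer belongs to $\mathcal L$ with probability $1/T$. The part of the sum over $\mathcal L$ thus has expectation at most $CT^{-3/4}R^*$, and Markov's inequality proves the first claim.

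For the second, every frequency counted in $H(x)$ has $|\kappa_{x^*}(k)|\leq Ce^{-T}$. ∎

## APPENDIX B

Here we prove theorems 1(a), 2(a) and 3. We work on the event of lemma 2. On it, $U=\zeta+\{1+o(1)\}R+o(R^*)$ throughout $\mathcal G$. In view of step (d), it is enough to show that some visited point has small risk.

We first analyse steps (a) and (b) under the conditions $T\to\infty$, $T\leq\log n$, $T\leq(100d)^{-1}\log\rho$ and $\mathcal L\subset T_0\mathbf N$. For large $n$ these hold with the parameters of Section 3.

*Step (a).* Apply (3.1) to $x^*$ with the least $\ell=2^iT$ such that $2\ell\geq|x^*|$. This gives a visited corner $a^*$ with

$$a^*\geq x^*+T,\qquad|a^*|\leq\tfrac{17}{16}|x^*|+3dT.\tag{B.1}$$

Hence $e^{7|a^*|/8}=o(\rho)$ and $B(a^*)\leq CR^*$. The definition of $a^0$ and (A.3) now give

$$B(a^0)+n^{-1}e^{7|a^0|/8}\leq B(a^*)+o(R^*).$$

In particular $|a^0|\leq\frac87\log\rho+C$. There are two cases.

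If $V(a^0)\leq V(x^*)$, then

$$R(a^0)\leq B(a^*)+V(x^*)+o(R^*)\leq CR^*.\tag{B.2}$$

Otherwise (A.2) gives $|x^*|\leq|a^0|+C\leq2|a^0|$, since $|a^0|\geq dT$. By (3.1), $\mathcal A$ then contains a corner $a\geq x^*+T$ with

$$|a|\leq(1+\tfrac1{14}+\tfrac1{50})\log\rho+C\leq\tfrac87\log\rho .$$

We fix this corner. By (A.3),

$$\hat B(x)=\zeta+\{1+o(1)\}B(x)+o(R^*)\qquad\text{for }x\in\mathcal G,\ x\leq a.\tag{B.3}$$

*Step (b), in the second case.* Let $x^\circ\leq a$ be $x^*$ rounded up to multiples of $T_0$. By (A.1), (A.2) and (B.3) there is a number $\beta=Ce^{dT_0}R^*$ such that $W(x^\circ)\leq\beta$ and $F_j(t)\leq\beta$ for all multiples $t$ of $T_0$ in $[x_j^\circ,a_j]$. Call $y$ *good* if $W(y)\leq\beta$ and $F_j(y_j)\leq\beta$ for all $j$.

We claim that, until a good point has been visited,

$$l_j<x_j^\circ\quad\text{and}\quad F_j(v_j)\leq\beta\qquad\text{for all }j .$$

This is true initially. It implies $y_j=v_j\leq x_j^\circ$ whenever $j$ is not open.

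Suppose that the smallest $F_j(y_j)$ over open $j$ is at most $W(y)$. If $W(y)\leq\beta$, this smallest value is at most $\beta$. If $W(y)>\beta$, then $y_i>x_i^\circ$ for some $i$, which must be open, and $F_i(y_i)\leq\beta$. Either way the update of $v_j$ preserves the claim.

Suppose instead that $F_j(y_j)>W(y)$ for all open $j$. If the largest of these values is at most $\beta$, then $y$ is good. If not, the corresponding $j$ has $y_j<x_j^\circ$, and the update of $l_j$ preserves the claim.

If no good point occurs earlier, the final $v$ satisfies $v\leq x^\circ$ and is good. For a good $y$, (B.3) gives $B(a[j,y_j])\leq C\beta$. Then (A.1) gives $D_j(y_j)\leq C\beta$ for every $j$, and so $R(y)\leq C\beta$. Together with (B.2), this shows that in both cases the least risk $\tilde R$ among the points visited in (a) and (b) satisfies

$$\tilde R\leq Ce^{dT_0}R^*.\tag{B.4}$$

*Proof of theorem 2(a).* Take $T=T_0=\lceil\gamma\log n\rceil$ with $0<\gamma<\frac12$, put $t_0=0$ and $M=1$, and omit step (c). At most $C\log(2/\gamma)$ passes are made.

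If $T\leq(100d)^{-1}\log\rho$, then (B.4) applies. Otherwise (B.1), which holds regardless, gives $|a^*|\leq CT$, and so $R(a^*)\leq Ce^{CT}R^*$. In either case $R(\hat b)\leq n^{C\gamma}R^*$ for large $n$. Choose $\gamma=2\exp(-p/C)$. ∎

*Proof of theorem 1(a).* We now work also on the event of lemma 3. In the first case, that lemma and (B.2) give $R(a^0)\leq R^*+o(R^*)$. We may therefore assume that we are in the second case and that $\tilde R>(1+\delta/2)R^*$.

By (B.3), (B.4) and lemma 3, $\tau=\tilde R-H(a)+o(R^*)$ and $H(a)\leq R^*+o(R^*)$. Hence

$$\tau\geq R^*-H(a)+\delta R^*/3,\qquad\delta R^*/4\leq\tau\leq CR^*.\tag{B.5}$$

For $t\leq a_j$ put

$$H_j(t)=H(a[j,t])-H(a)=\sum_k|\theta_k|^2\,1(\xi\leq a,\ \xi_j>t).$$

Consider any $t\in\mathcal L\cap[0,a_j]$ for which $t\geq x_j^*$ or $F_j(t)\leq\tau$. By (A.1) and (B.3) it has $D_j(t)\leq CR^*$. Lemma 3 then gives $|F_j(t)-H_j(t)|\leq\eta$, where $\eta=o(R^*)$ does not depend on $t$.

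Let $x_j^+$ be the point of $\mathcal L$ in $[x_j^*+T,x_j^*+2T)$, so that $x^+\leq a$. By lemma 3 and (B.5),

$$H_j(x_j^+)\leq H(x^+)-H(a)\leq\tau-\eta .$$

Take the least $i\geq1$ with $i\tau/M\geq H_j(x_j^+)+\eta$. Then $i\leq M$, and we write $t_j=t_{ij}$. Every $t\in\mathcal L\cap[x_j^+,a_j]$ has $F_j(t)\leq i\tau/M$. Consequently

$$t_j\leq x_j^+,\qquad H_j(t_j)-H_j(x_j^+)\leq\tau/M+2\eta,\qquad D_j(t_j)\leq CR^*.\tag{B.6}$$

Say that $j$ is *moved* if $x_j^*>t_j+2T$. Put $y_j=t_j+T$ for moved $j$, and $y_j=x_j^*$ otherwise. Then $y\leq x^*$ and $|y_j-t_j|\leq2T$. Also $V(y)\leq V(x^*)$ for large $n$, because either $y=x^*$ or $N(y)\leq e^{-T}N(x^*)$.

To bound $B(y)$ we split the frequencies into three groups.

1. If $\xi\not\leq x^*+T$, both $|\kappa_y|$ and $|\kappa_{x^*}|$ are at most $Ce^{-T}$. The contributions to $B(y)$ and $B(x^*)$ agree up to a factor $1+o(1)$.
2. The frequencies with $\xi\leq x^*+T$ and $\xi_j>t_j$ for some moved $j$ have total energy at most $d(\tau/M+2\eta)$, by (B.6). They contribute at most four times this to $B(y)$.
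3. For the remaining frequencies, $|\kappa_y-\kappa_{x^*}|\leq C\sum_{j\text{ moved}}e^{2(\xi_j-t_j-T)}$. Thus $\sum|\theta_k|^2(\kappa_y-\kappa_{x^*})^2\leq Ce^{-4T}\sum_jD_j(t_j)=o(R^*)$. By the Cauchy–Schwarz inequality their contributions to $B(y)$ and $B(x^*)$ differ by $o(R^*)$.

It follows that $R(y)\leq\{1+C/M+o(1)\}R^*$. Rounding $y$ down to $\mathcal G$ gives a point visited in step (c) and multiplies the risk by at most $e^{C/M}$. The choice $M=\lceil C/\delta\rceil$, with $C$ sufficiently large, completes the proof. ∎

*Proof of theorem 3.* Replace step (c) by the following: for each corner with $\tau>0$, visit the points of $\mathcal G$ within $4T$ of $\log(n\tau)$. This takes $O(MT)=o(\log\log n)$ passes.

As above we may assume (B.5), which implies $x^*\leq\log(n\tau)+T$. If $x^*\geq\log(n\tau)-3T$, the rounded value of $x^*$ is visited. Otherwise the point $y$ of $\mathcal L$ in $[\log(n\tau)-2T,\log(n\tau)-T)$ is visited and satisfies $y\geq x^*+T$. Then $B(y)\leq B(x^*)+o(R^*)$ by lemma 3, and $V(y)=o(R^*)$.

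Thus the tolerance $1+\delta$ is attained with $C\log\log n$ passes for large $n$, where $C$ does not depend on $\delta$. Let $\delta$ decrease sufficiently slowly. ∎

## APPENDIX C

Here we prove theorems 1(b) and 2(b).

### C.1. *What a pass measures*

Every inner product $\langle SY,S'Y\rangle$ is a linear combination of the squared Fourier coefficients of $Y$. Let $\phi(k)$ be its multiplier at frequency $k$ on the $j$th coordinate axis. It is a real constant times $\operatorname{Re}\{\hat w_j(k)\overline{\hat w_j'(k)}\}$, where the hat denotes the discrete Fourier transform.

Put $\lambda(k)=4m^2\sin^2(\pi k/m)$. By the definition of a filter, $(1-e^{2\pi ik/m})^q\hat w_j(k)$ is a sum of at most $J$ exponentials. Therefore

$$\lambda(k)^q\phi(k)=\sum_{l=1}^{J^2}c_l\cos(2\pi kh_l/m)\tag{C.1}$$

for some real $c_l$ and integers $0\leq h_l<m/2$.

For an even function $G$ supported in $(-\frac12,\frac12)$, and $1\leq k<m/2$, define

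$$f[G](k)=2\lambda(k)^qm^{-1}\sum_hG(h/m)\cos(2\pi kh/m).$$

Since $\lambda(0)=0$, Fourier inversion and (C.1) give

$$\sum_kf[G](k)\phi(k)=\sum_lc_lG(h_l/m).\tag{C.2}$$

The next lemma constructs a spectral bump at frequency $\omega$ which is nearly positive and whose position cannot be seen from lags far from $1/\omega$.

**Lemma 4.** Let $\Lambda\geq2$ and $3\Lambda\leq\omega\leq m/\Lambda$. There are an even function $G_\omega$ and a sequence $f^0_\omega\geq0$ such that, with $f_\omega=f[G_\omega]$, the following hold.

(a) $G_\omega(t)=(-1)^qt^{2q}/(2q)!$ for $|t|\leq1/(2\omega\Lambda)$, and $G_\omega(t)=0$ for $|t|\geq\Lambda/\omega$.

(b) $\sum_kf_\omega^0(k)=1+O(\omega/m)$ and $f_\omega^0(k)\leq C\omega^{-1}\min\{(k/\omega)^2,(k/\omega)^{-6}\}$.

(c) $\sum_k|f_\omega-f^0_\omega|(k)\leq C\Lambda^{-2}$ and $\max_k|f_\omega(k)|\leq C/\omega$.

(d) $|f_\omega(k)|+f_\omega^0(k)\leq C_a(\omega\Lambda/k)^a$ for every $a>0$.

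*Proof.* Let $g$ be smooth, even and supported in $[-1,1]$. Let $G(t)=\nu^{-2q}g(\nu t)$ with $3\leq\nu\leq m$. By Poisson summation,

$$f[G](k)=2\lambda(k)^q\nu^{-2q-1}\sum_{l\in\mathbf Z}\hat g\{(k+lm)/\nu\}.$$

Hence, for every $a>0$,

$$|f[G](k)|\leq C_a\nu^{-1}\min\{(k/\nu)^2,(k/\nu)^{-a}\},\tag{C.3}$$

where $C_a$ depends on $g$ only through bounds on finitely many derivatives.

Choose such a function $g_0$ to be a convolution square, so that $\hat g_0\geq0$. Normalize it by $(-1)^qg_0^{(2q)}(0)=1$. Let $f^0_\omega=f[G]$ for $g=g_0$ and $\nu=\omega$. This sequence is non-negative. Its sum is the central difference quotient approximating $(-1)^qG^{(2q)}(0)$, which proves (b).

Write $g_0(t)=P(t)+(-1)^qt^{2q}/(2q)!+\tilde g(t)$. Here $P$ is an even polynomial of degree at most $2q-2$, and $\tilde g(t)/t^{2q+2}$ is smooth. Let $\chi$ be smooth and even, equal to 1 on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put

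$$G_\omega(t)=\omega^{-2q}\{g_0(\omega t)-P(\omega t)\chi(\omega t/\Lambda)-\tilde g(\omega t)\chi(\Lambda\omega t)\}.$$

Then (a) holds. The second and third terms have the form $\Lambda^{-2}\nu^{-2q}g(\nu t)$, with

$$\nu=\omega/\Lambda,\quad g(v)=-\Lambda^{2-2q}P(\Lambda v)\chi(v),\qquad\text{and}\qquad\nu=\omega\Lambda,\quad g(v)=-\Lambda^{2q+2}\tilde g(v/\Lambda)\chi(v).$$

All derivatives of these two functions are bounded uniformly in $\Lambda$. So (C.3) gives (c) and (d). ∎

### C.2. *The surfaces and their risks*

Let $M\geq1$ and $L\geq2$ be integers, and put

$$m_0=m^{1/(s+2)},\qquad\Lambda=m_0^{1/(1100ML)},\qquad A=m_0^{1.8}/n,\qquad\eta=m_0^{0.75}/n .$$

We assume that $ML/\Lambda^{1/2}\to0$. For $z=1,\ldots,ML$ define the frequencies

$$\alpha_z=m_0^{0.9}\Lambda^{8z},\qquad\beta_z^\pm=m_0^{0.9}\Lambda^{-8z\pm2}.$$

They all lie in $[m_0^{0.89},m_0^{0.91}]$.

Draw independently $Z_i$ uniform on the block $\{(i-1)L+1,\ldots,iL\}$, for $i=1,\ldots,M$, and $i_0$ uniform on $\{1,\ldots,M\}$. The $i$th *pair* consists of $\alpha_{Z_i}$ on axis 1, together with $\beta^+_{Z_i}$ on axis 2 if $i\neq i_0$, or $\beta^-_{Z_i}$ on axis 2 if $i=i_0$. Let $\Omega_j$ be the set of frequencies placed on axis $j$.

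Let $\bar f$ be the sum of $|f_\omega-f_\omega^0|$ over all $3ML$ possible frequencies. This background is not random. Put

$$\mu_{jk}=A\Big\{\sum_{\omega\in\Omega_j}f_\omega(k)+\bar f(k)\Big\}\geq A\sum_{\omega\in\Omega_j}f^0_\omega(k)\geq0 .$$

By lemma 4, $n\mu_{jk}\leq m_0^{0.92}$ for large $n$. For $k>m_0$, $\mu_{jk}$ is smaller than any power of $1/n$.

Let $X_{jk}$ be further independent variables with a fixed density $\varphi$ supported in $[1,2]$, where $\varphi$ is the fourth power of a smooth function. The random surface is

$$r(t)=\sqrt2\sum_{j=1}^2\sum_{1\leq k\leq m_0}\theta_{jk}\cos(2\pi kt_j),\qquad\theta_{jk}=(\mu_{jk}+\eta X_{jk})^{1/2}.$$

Since $n\geq m^2$, its derivatives up to order $s$ are $O(m_0^{s+3/2}/m)=o(1)$.

The energies $\theta_{jk}^2$ consist of the bumps $Af_\omega^0$ and a non-negative remainder. The remainder has total at most $CA(ML\Lambda^{-2}+m_0^{-0.05})\leq CA/\Lambda$. By lemmas 1 and 4, the contribution to $B(b)$ of a bump at $\omega$ on axis $j$ is at most $CA(b_j\omega)^4$. This contribution also equals $A[1+O\{(b_j\omega)^{-1}+\Lambda^{-1}\}]$.

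Take $1/b_1=\Lambda^{1/2}\alpha_{Z_{i_0}}$, $1/b_2=\Lambda^{1/2}\beta^-_{Z_{i_0}}$ and all other $b_j=\frac12$. Then $V\leq CA/\Lambda$. There are $M+1$ bumps with $b_j\omega\leq\Lambda^{-1/2}$, and the other $M-1$ have $b_j\omega\geq\Lambda^7$. Therefore

$$R^*\leq A(M-1+CM/\Lambda).\tag{C.4}$$

For general $b$, say that a bump is *lost* if $b_j\omega>\Lambda^{1/2}$. A lost bump contributes at least $A(1-C\Lambda^{-1/2})$ to the risk. If a bump on axis 1 is not lost, then $nV\geq cm_0^{0.88}$. Thus $r\in\mathcal R_n^s$ for large $n$, whatever the values of the random variables.

Suppose now that $R(b)<(M-\frac12)A$. Then at most $M-1$ bumps are lost. Each pair $i\neq i_0$ loses one, since otherwise (A.2) would give $V\geq cA\Lambda$. So pair $i_0$ loses neither bump. Combining this with $V<MA$ and (A.2), we obtain

$$\Lambda^{-1/2}\alpha_{Z_{i_0}}\leq1/b_1\leq\Lambda^{7/2}\alpha_{Z_{i_0}}.\tag{C.5}$$

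These intervals are disjoint for different values of $Z_{i_0}$. Hence such a $b$ determines $Z_{i_0}$.

### C.3. *Removing the noise*

Let $y_{jk}=\langle Y,\sqrt2\cos(2\pi kt_j)\rangle$. In the *ideal experiment* we replace $y_{jk}^2$ by $\theta_{jk}^2$ for $k\leq m_0$, and by $y_{jk}^2+\mu_{jk}$ for $k>m_0$. All other Fourier coefficients are unchanged. We show that, given $Z=(Z_1,\ldots,Z_M)$ and $i_0$, the laws of the squared coefficients in the two experiments differ by $o(1)$ in total variation.

For $k>m_0$, $ny_{jk}^2$ has the $\chi_1^2$ distribution, whose density is decreasing. The shift therefore costs at most $(n\mu_{jk})^{1/2}$, and the sum of these terms is $o(1)$.

For $k\leq m_0$ write $\mu=\mu_{jk}$. The density of $\theta_{jk}$ is $u(\theta)=2\theta\eta^{-1}\varphi\{(\theta^2-\mu)/\eta\}$ for $\theta>0$. Direct calculation gives

$$\frac{u''}{u}=\frac6\eta\frac{\varphi'}{\varphi}+\frac{4\theta^2}{\eta^2}\frac{\varphi''}{\varphi},\qquad\text{so that}\qquad\int\frac{u''^2}{u}\leq C\frac{(\mu+\eta)^2}{\eta^4}.$$

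Let $u_t$ be the convolution of $u$ with $N(0,t)$. Then $y_{jk}$ has density $u_{1/n}$. We have $\partial_t\sqrt{u_t}=u_t''/(4\sqrt{u_t})$, and $\int u_t''^2/u_t\leq\int u''^2/u$ by the Cauchy–Schwarz inequality. Hence

$$\int(\sqrt{u_{1/n}}-\sqrt u)^2\leq C\frac{(n\mu+n\eta)^2}{(n\eta)^4}\leq Cm_0^{-1.16}.$$

There are at most $2m_0$ such coefficients and they are conditionally independent. The total squared Hellinger distance therefore tends to 0.

### C.4. *Reduction to comparisons*

In the ideal experiment the squared cosine coefficient at $(j,k)$ is $A\sum_{\omega\in\Omega_j}f_\omega(k)$ plus a variable independent of $(Z,i_0)$. We condition on these variables, on the other Fourier coefficients and on the randomization of the selector.

By (C.2), each of the six inner products in a pass is then determined by at most $2J^2$ values $\sum_{\omega\in\Omega_j}G_\omega(t)$, at lags $t$ fixed by the chosen filters.

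The intervals $[\alpha_z/\Lambda,2\alpha_z\Lambda]$ are disjoint and ordered by $z$, and so are the intervals $[\beta_z^-/\Lambda,2\beta_z^+\Lambda]$. By lemma 4(a), for each axis and each $t$ there is an index $z(t)$ with the following property. The value $G_\omega(t)$ is one known constant for all frequencies with index below $z(t)$, and another known constant for all those with index above it.

The required sum is therefore determined by one *comparison at* $z=z(t)$. This tells us, for the block $i$ containing $z$, whether $Z_i<z$, $Z_i>z$ or $Z_i=z$. In the last case it also tells us whether $i=i_0$.

A selector with $p$ passes can thus be simulated by $12J^2p$ comparisons. We add a last comparison at the index which $\hat b$ determines through (C.5), if there is one, and put $p'=12J^2p+1$. If $\hat b$ satisfies (C.5), some comparison is made at $Z_{i_0}$.

Consider the *null run*, in which the question whether $i=i_0$ is always answered negatively. It depends on $Z$ alone, and it agrees with the true run until a comparison is made at $Z_{i_0}$. Let $Q$ be the number of blocks $i$ for which the null run makes a comparison at $Z_i$. Since $i_0$ is independent of $Z$, the true run makes a comparison at $Z_{i_0}$ with probability $EQ/M$.

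The null run has at most $3^{p'}$ possible sequences of answers. Each sequence determines $Q$ and has probability at most $L^{-Q}$. Hence $EL^Q\leq3^{p'}$, and Jensen's inequality gives $EQ\leq p'\log3/\log L$.

Returning to the true experiment by Section C.3, we conclude that, on average over the random surface and uniformly over selectors with $p$ passes,

$$\Pr\{R(\hat b)<(M-\tfrac12)A\}\leq\frac{(12J^2p+1)\log3}{M\log L}+o(1).\tag{C.6}$$

*Proof of theorem 1(b).* Take $M=\max\{1,\lfloor1/(2\delta)\rfloor\}\geq1/(4\delta)$ and $L=\lceil(\log n)^{1/2}\rceil$. Then $ML/\Lambda^{1/2}\to0$. By (C.4), $(M-\frac12)A>(1+\delta)R^*$ for large $n$. If $p\leq c\delta^{-1}\log\log n$ with $c$ sufficiently small, the right-hand side of (C.6) is eventually below $\frac12$. The supremum over $\mathcal R_n^s$ is at least the average over the random surface, which proves the claim. ∎

*Proof of theorem 2(b).* Take $M=1$ and $L=3^{3p'}$. By (C.4) and (C.6), with probability at least $\frac23-o(1)$ we have

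$$R(\hat b)/R^*\geq c\Lambda=cn^{1/\{1100d(s+2)L\}}.$$

For a suitable $C$ this exceeds $n^{\exp(-Cp)}$ when $n$ is large. ∎

## REFERENCES

Bay, Y. Y. and Yearick, K. A. (2026) Solve for the hyperparameter, skip the search: Kolmogorov-optimal scaling laws for spline regression. *Preprint arXiv:2606.23575*.

Blanchard, G., Hoffmann, M. and Reiß, M. (2018) Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Statist.*, **12**, 3204–3231.

Frederickson, G. N. and Johnson, D. B. (1982) The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *J. Comput. Syst. Sci.*, **24**, 197–208.

Gasser, Th., Kneip, A. and Köhler, W. (1991) A flexible and fast method for automatic smoothing. *J. Am. Statist. Ass.*, **86**, 643–652.

Goldenshluger, A. and Lepski, O. (2011) Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, **39**, 1608–1632.

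Herrmann, E., Wand, M. P., Engel, J. and Gasser, Th. (1995) A bandwidth selector for bivariate kernel regression. *J. R. Statist. Soc.* B, **57**, 171–180.

Hochbaum, D. S. and Maass, W. (1985) Approximation schemes for covering and packing problems in image processing and VLSI. *J. Ass. Comput. Mach.*, **32**, 130–136.

Lacour, C., Massart, P. and Rivoirard, V. (2017) Estimator selection: a new method with applications to kernel density estimation. *Sankhyā* A, **79**, 298–335.

Lafferty, J. and Wasserman, L. (2008) Rodeo: sparse, greedy nonparametric regression. *Ann. Statist.*, **36**, 28–63.

Li, K.-C. (1987) Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, **15**, 958–975.

Loader, C. R. (1999) Bandwidth selection: classical or plug-in? *Ann. Statist.*, **27**, 415–438.

Nemirovsky, A. S. and Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization.* Chichester: Wiley.

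Rice, J. (1984) Bandwidth choice for nonparametric regression. *Ann. Statist.*, **12**, 1215–1230.

Seifert, B., Brockmann, M., Engel, J. and Gasser, Th. (1994) Fast algorithms for nonparametric curve estimation. *J. Comput. Graph. Statist.*, **3**, 192–213.

Varet, S., Lacour, C., Massart, P. and Rivoirard, V. (2019) Numerical performance of penalized comparison to overfitting for multivariate kernel density estimation. *Preprint arXiv:1902.01075*.
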